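# Continuation methods with minimal drift for sequences of linearly constrained problems with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In visual-inertial navigation, a linearly constrained problem with noisy data is solved at every sampling time, and the solutions are added up. We ask how slowly the accumulated error can grow with the number $N$ of sampling times, over all possible methods. Suppose that the noise is Gaussian with variance $\sigma^2$, the objective is quadratic with condition number $\kappa$, and the nonzero singular values of the constraint matrices are at least $s$. Then the answer, up to constant factors, is $N\exp\big(-\frac{s}{\sigma\sqrt\kappa}\sqrt{\log N}\big)$, and a continuation method attains it. For bounded matrices, the answer is governed by the convergence factor of conjugate gradients. Within a broad class of noise laws, the random-walk rate $\sqrt N$ is attainable exactly when the characteristic function of the noise has a finite logarithmic integral.

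## 1 Introduction

This article concerns the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b, \tag{1}$$
when it is solved many times and the data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ are noisy. Luo, Lv and Sun [15] designed a continuation method for (1) and used it to localize an aircraft in level flight. At each of 7200 sampling times, a camera supplies a noisy version of a rank-deficient system. The solution gives a displacement, and the position is the sum of the displacements. Their convergence theorem concerns one problem with fixed data, while the accumulation of errors is only simulated. We ask whether any method can make the errors add up like a random walk and, if not, what the smallest possible drift is.

The usual treatment reduces the constraints by a truncated singular value decomposition and solves the reduced problem. Its drift is linear in $N$, as the single constraint $ux_1=b$ shows. Add independent $N(0,\sigma^2)$ errors to $u$ and $b$, and keep the constraint when $|\tilde u|>|u|/2$. As $\sigma\to0$,
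$$\mathbb E\Big[\frac{\tilde b}{\tilde u}\,;\ |\tilde u|>\frac{|u|}2\Big]=\frac bu\Big(1+\frac{\sigma^2}{u^2}+O(\sigma^4)\Big).$$
The accumulated bias, of order $N\sigma^2$, therefore overtakes the random error $\sigma\sqrt N$ after about $\sigma^{-2}$ steps.

Bias is a recognized source of drift in visual odometry [7, 9]. Corrections for noisy linear systems are studied in [8], and error expansions for noisy null spaces in [14]. These works analyze particular methods. For one Gaussian observation, the reciprocal of the mean has an unbiased estimator when its sign is known, but the variance is infinite [1]. Under Laplace noise, unbiased estimators are much more plentiful [5].

The closest general theory is the minimax estimation of additive functionals [4, 13], which Polyanskiy and Wu [16] reduce to a convex program. Rates of the form $e^{-c\sqrt{\log N}}$ are known for scalar analytic functionals in Gaussian deconvolution [3, 19]. We use ideas from these works. They do not evaluate the risk for the solution map of (1), which depends on a matrix and is discontinuous where the rank changes.

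We obtain three results on the smallest worst-case drift $D_N$.

1. For Gaussian noise and quadratic objectives, we determine $D_N$ up to constant factors (Theorem 1). The condition number of the objective enters the exponent, although only the constraints are noisy.
2. For bounded matrices, we find the exact asymptotics of $\log(N/D_N)$. We also show that the drift is $N^{1-o(1)}$ or worse for every objective (Theorem 2).
3. Within a class of regular noise laws, we give a necessary and sufficient condition for $D_N=O(\sqrt N)$ (Theorem 3). Laplace noise satisfies it. Symmetric $\alpha$-stable noise satisfies it exactly when $\alpha<1$.

Section 2 constructs the methods. Section 3 analyzes them and proves the lower bounds. Section 4 treats the navigation model of [15], and Section 5 concludes.

## 2 Continuation Methods with Imaginary Noise

### 2.1 The Minimax Drift

Fix $m\ge1$, $n\ge2$, $R>0$ and $0<s<S\le\infty$, and put $d=m(n+1)$. Let $\Theta\subset\mathbb R^d$ consist of the pairs $\theta=(A,b)$ such that

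- every nonzero singular value of $A$ lies in $[s,S]$, and
- $Ax=b$ has a solution with $\|x\|\le R$.

The rank is unknown and may change with time. The set $\Theta$ is compact when $S<\infty$. We assume that (1) has a solution $x^*(\theta)$ for each $\theta\in\Theta$.

At time $k$ we observe $Y_k=(\tilde A_k,\tilde b_k)=\theta_k+Z_k$. All entries of all $Z_k$ are independent and have the same known law. The *minimax drift* is
$$D_N=\inf_{\hat X}\ \sup_{\theta_1,\dots,\theta_N\in\Theta}\Big(\mathbb E\Big\|\hat X-\sum_{k=1}^Nx^*(\theta_k)\Big\|^2\Big)^{1/2}. \tag{2}$$
Here $\hat X$ is any function of $Y_1,\dots,Y_N$, possibly randomized. Positive constants $c,C$ may change from line to line. They may depend on $f$, $\Theta$ and the noise law, but never on $N$.

### 2.2 The Second-Order Dynamical System

Consider first a strictly convex quadratic objective
$$f(x)=\tfrac12\|x-x_c\|_H^2=\tfrac12(x-x_c)^TH(x-x_c). \tag{3}$$
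Scaling $f$ does not change $x^*$, so we let the extreme eigenvalues of $H$ be $1$ and $\kappa$. Comparison with a feasible point gives $\|x^*-x_c\|_H\le\sqrt\kappa(R+\|x_c\|)$, so $x^*$ is bounded on $\Theta$.

Put $a=s/\sqrt\kappa$. We start at the unconstrained minimizer and follow
$$\ddot x+2a\tanh(at)\,\dot x+H^{-1}A^T(Ax-b)=0,\qquad x(0)=x_c,\quad \dot x(0)=0. \tag{4}$$
This is a continuous analogue of the Chebyshev iteration [10], and it requires no decision about the rank. Write $x_T(A,b)$ for the solution at time $T$. For complex data, we read $A^T$ without conjugation. Then $x_T$ is entire in $A$ and affine in $b$.

### 2.3 The Treatment of Gaussian Noise

Let $Z,Z'$ be independent standard Gaussian arrays. The law of $Z+iZ'$ is invariant under multiplication by $e^{i\varphi}$. By the mean value property, every entire function $\Phi$ satisfies
$$\mathbb E\,\Phi\big(\theta+\sigma(Z+iZ')\big)=\Phi(\theta), \tag{5}$$
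provided that the expectation exists. Thus imaginary noise cancels the bias of real noise. This device is due to Stefanski [18].

The price is a variance that grows with $T$, so the flow must be stopped early. Put $w=\sqrt m+\sqrt n+1$.

**Algorithm 1.** Set $\hat X_0=0$. For $k=1,2,\dots$:

1. Set $T_k=\sigma^{-1}\max\{0,\sqrt{\log k}-w\}$.
2. Compute $\hat x_k=\mathbb E_{Z'}\,x_{T_k}(\tilde A_k+i\sigma Z',\tilde b_k)$, where $Z'$ is a standard Gaussian $m\times n$ matrix.
3. Set $\hat X_k=\hat X_{k-1}+\hat x_k$.

The vector $\hat x_k$ is real, because $Z'$ and $-Z'$ have the same law.

### 2.4 The Treatments of Nonlinear Objectives and Other Noise Laws

Let $S<\infty$, and let $f$ be real analytic and strongly convex. Then $x^*$ has a real analytic extension $X$ to a neighborhood of $\Theta$, obtained as follows.

Near $\Theta$, no singular value equals $s/2$. Hence the spectral projector $\Pi$ of $A^TA$ for the eigenvalues above $s^2/4$ is analytic, and so is $x_b=(A^TA\Pi+I-\Pi)^{-1}\Pi A^Tb$. The minimizer $X$ of $f$ on $\{\Pi x=x_b\}$ solves
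$$(I-\Pi)\nabla f(x)+\Pi x=x_b.$$
The Jacobian of this equation is nonsingular because $\nabla^2f\succ0$, so $X$ is analytic. It equals $x^*$ on $\Theta$.

To remove bias, we replace $X$ by a map $F(\theta)=\int\hat F(\xi)e^{i\xi^T\theta}d\xi$ on all of $\mathbb R^d$ and deconvolve. Let $\hat\nu$ be the characteristic function of one noise entry, and set
$$\psi(y)=\int\frac{\hat F(\xi)\,e^{i\xi^Ty}}{\hat\nu(\xi_1)\cdots\hat\nu(\xi_d)}\,d\xi. \tag{6}$$
If this integral converges absolutely, then $\psi$ is bounded and $\mathbb E\,\psi(\theta+Z)=F(\theta)$.

For noise that is uniform on $[-\sigma,\sigma]$, take any $F\in C_c^\infty$ equal to $X$ on $\Theta$, and set
$$\psi=\mathcal L_1\cdots\mathcal L_dF,\qquad (\mathcal L_lF)(y)=2\sigma\sum_{j\ge0}\partial_lF\big(y-(2j+1)\sigma e_l\big). \tag{7}$$
At each point only boundedly many terms are nonzero, so $\psi$ is bounded. Averaging $\mathcal L_lF$ over the $l$-th noise entry gives a telescoping sum equal to $F$. Hence $\psi$ is unbiased, and $D_N=O(\sqrt N)$ for uniform noise of any size.

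## 3 Algorithm Analysis

### 3.1 Gaussian Noise

Throughout this subsection, $f$ is given by (3), and $\rho=a/\sigma=s/(\sigma\sqrt\kappa)$. We first estimate the flow for exact data and for complex perturbations of the data.

**Lemma 1.** *Let $(A,b)\in\Theta$ have solution $x^*$. Then*
$$\|x_T(A,b)-x^*\|_H\le2e^{-aT}\|x_c-x^*\|_H. \tag{8}$$
*Moreover, for real matrices $E,W$ and a real vector $e$, put $r=e-(E+iW)x^*$ and $\lambda=(a^2+\|W\|^2)^{1/2}$. Then*
$$\|x_T(A+E+iW,b+e)-x^*\|_H\le2e^{(\lambda-a)T}\big(\|x_c-x^*\|_H+T\|r\|\big). \tag{9}$$

**Proof.** Let $B=(A+E+iW)H^{-1/2}$ and $y(t)=\cosh(at)H^{1/2}(x(t)-x^*)$. Equation (4) becomes
$$\ddot y=(a^2I-B^TB)y+\cosh(at)B^Tr,\qquad \dot y(0)=0.$$
For exact data, $r=0$, and the optimality conditions place $y(0)$ in the range of $B^T$. The nonzero singular values of $B$ are at least $a$, since $BB^T\succeq AA^T/\kappa$. Thus $\|y(T)\|\le\|y(0)\|$, which gives (8).

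In general, define
$$M=\begin{pmatrix}aI&B^T\\-B&-aI\end{pmatrix},\qquad\text{so that}\qquad M^2=\begin{pmatrix}a^2I-B^TB&0\\0&a^2I-BB^T\end{pmatrix}.$$
Variation of constants gives
$$y(T)=[\cosh(TM)]_{11}\,y(0)+\int_0^T\cosh(at)\,[\sinh((T-t)M)]_{12}\,r\,dt.$$
The Hermitian part of $M$ has diagonal blocks $\pm aI$ and off-diagonal blocks $i\operatorname{Im}B^T$ and $-i\operatorname{Im}B$. Its norm is $(a^2+\|\operatorname{Im}B\|^2)^{1/2}\le\lambda$. Hence $\|e^{tM}\|\le e^{\lambda|t|}$, and $\|y(T)\|\le e^{\lambda T}(\|y(0)\|+T\|r\|)$. Dividing by $\cosh(aT)$ proves (9). ∎

**Lemma 2.** *Let $\hat x$ be computed as in Step 2 of Algorithm 1, with stopping time $\tau/\sigma$. Uniformly on $\Theta$,*
$$\|\mathbb E\hat x-x^*\|\le Ce^{-\rho\tau},\qquad \big(\mathbb E\|\hat x-x^*\|^2\big)^{1/2}\le Ce^{w\tau+(\tau-\rho)^2/2}, \tag{10}$$
*where $C$ does not depend on $\sigma$ or $\tau$.*

**Proof.** By (9), all expectations exist. Identity (5) and affinity in $b$ give $\mathbb E\hat x=x_{\tau/\sigma}(A,b)$. The first bound now follows from (8).

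Write the errors in $A$ and $b$ as $\sigma Z$ and $\sigma z$. From (9),
$$\|\hat x-x^*\|\le C(1+\tau)(1+\|z\|+\|Z\|)\;\mathbb E_{Z'}\Big[(1+\|Z'\|)\,e^{\tau(\sqrt{\rho^2+\|Z'\|^2}-\rho)}\Big].$$
We have $\mathbb P(\|Z'\|>\sqrt m+\sqrt n+u)\le e^{-u^2/2}$ for $u\ge0$ [6]. So $\|Z'\|$ is stochastically dominated by $w-1+\xi$, where $\mathbb P(\xi>u)=e^{-u^2/2}$. The variable $(\rho^2+\xi^2)^{1/2}$ has density $ve^{(\rho^2-v^2)/2}$ on $v>\rho$. The last expectation is therefore at most
$$Ce^{(w-1)\tau+(\tau-\rho)^2/2}\int_0^\infty(1+v)\,v\,e^{-(v-\tau)^2/2}dv\le C(1+\tau)^2e^{(w-1)\tau+(\tau-\rho)^2/2}.$$
Since $(1+\tau)^3\le Ce^\tau$, the second bound follows. ∎

All our lower bounds use the following form of the method of two priors [4, 13, 16]. It holds for every objective and every noise law.

**Lemma 3.** *Let $(\theta,h)$ be a random element of $\Theta\times[-1,1]$, independent of the noise, with $\mathbb Eh=0$. Let $\ell=v^Tx^*(\theta)$ for a unit vector $v$, and assume $|\ell|\le L$. If $Y=\theta+Z$ satisfies*
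$$\eta^2:=\mathbb E\big[\mathbb E(h\mid Y)^2\big]\le\frac1{9N}, \tag{11}$$
*then $D_N\ge\frac12N|\mathbb E[h\ell]|-L\sqrt N$.*

**Proof.** Reweight the law of $(\theta,h)$ by $1\pm h$, and draw $\theta_1,\dots,\theta_N$ independently from either reweighted law. Let $P_\pm$ be the resulting laws of the observations, and let $P$ be their law without reweighting. The likelihood ratio of one observation is $1\pm\mathbb E(h\mid Y)$. Hence
$$\chi^2(P_\pm\,\|\,P)=(1+\eta^2)^N-1\le\tfrac14,$$
and the total variation distance between $P_+$ and $P_-$ is at most $\frac12$.

The two means $\mu_\pm$ of $\sum_k\ell(\theta_k)$ differ by $2\delta$, where $\delta=N|\mathbb E[h\ell]|$. For any statistic $U$,
$$\mathbb E_+(U-\mu_+)^2+\mathbb E_-(U-\mu_-)^2\ge2\delta^2\int\min(dP_+,dP_-)\ge\delta^2.$$
Under either prior, the sum has standard deviation at most $L\sqrt N$. Take $U=v^T\hat X$ and apply the triangle inequality. ∎

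We apply the lemma to systems with one nonzero row:
$$A=e_1g^T,\qquad b=\varepsilon Rs\,e_1,\qquad h=\varepsilon h_0. \tag{12}$$
Here $s\le\|g\|\le S$, $|h_0|\le1$, and $\varepsilon$ is a uniform random sign independent of $(g,h_0)$. These systems lie in $\Theta$. By independence, $|\mathbb E(h\mid Y)|\le|\mathbb E(h_0\mid\tilde A)|$.

For the objective (3), let $v_1,v_n$ be orthonormal eigenvectors of $H$ with eigenvalues $1$ and $\kappa$. The solution is $x^*=x_c+H^{-1}g\,(\varepsilon Rs-g^Tx_c)/(g^TH^{-1}g)$. With $\ell=v_n^Tx^*$, this gives
$$\mathbb E[h\ell]=\frac{Rs}{\kappa}\,\mathbb E\Big[\frac{h_0\,v_n^Tg}{g^TH^{-1}g}\Big]. \tag{13}$$

**Theorem 1.** *Let $f$ be the quadratic (3), let the noise be $N(0,\sigma^2)$, and let $S=\infty$. For all large $N$,*
$$cN\exp\Big(-\frac{s\sqrt{\log N}}{\sigma\sqrt\kappa}\Big)\le D_N\le CN\exp\Big(-\frac{s\sqrt{\log N}}{\sigma\sqrt\kappa}\Big).$$
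*Algorithm 1 attains the upper bound.*

**Proof.** *Upper bound.* Put $u_k=\sqrt k\,e^{-\rho\sqrt{\log k}}$. For $\tau=\sigma T_k$ we have $w\tau+\tau^2/2\le\frac12\log k$. By (10), $\hat x_k$ has bias at most $Cu_k/\sqrt k$ and standard deviation at most $Cu_k$. The sequence $u_k$ is eventually increasing, so $u_k\le Cu_N$ for $k\le N$. The $\hat x_k$ are independent, so the root mean square error of $\hat X_N$ is at most $C\sqrt N\,u_N$.

*Lower bound.* In (12), take $g=sv_n+\sigma uv_1$ and $h_0=\cos\tau u$, with $\tau\ge1$. Let $u$ have the density $p(u)=(1-\cos u)/(\pi u^2)$, whose characteristic function is $(1-|\xi|)_+$. By (13) and Jensen's inequality,
$$\mathbb E[h\ell]=R\,\mathbb E\frac{\rho^2\cos\tau u}{\rho^2+u^2}=\frac{R\rho}2\int e^{-\rho|\xi|}(1-|\xi-\tau|)_+\,d\xi\ge\frac{R\rho}2e^{-\rho\tau}.$$

The matrix $\tilde A$ carries information on $u$ only through $y=e_1^T\tilde Av_1/\sigma$, which is $u$ plus a standard normal variable. Let $\phi$ be the standard normal density. Since $p$ is entire, a shift of the contour gives
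$$\int e^{i\tau u}p(u)\phi(y-u)\,du=e^{i\tau y-\tau^2/2}\int p(u+i\tau)\phi(y-u)\,du.$$
We have $|p(u+i\tau)|\le e^\tau/(1+u^2)$, so the last integral is at most $Ce^\tau/(1+y^2)$ in modulus. Also $\int p(u)\phi(y-u)\,du\ge c/(1+y^2)$. Thus $|\mathbb E(h_0\mid y)|\le Ce^{\tau-\tau^2/2}$, with an absolute constant $C$.

Condition (11) therefore holds for $\tau=\sqrt{\log N}+C_0$, where $C_0$ is absolute. Lemma 3 gives
$$D_N\ge\tfrac14R\rho\,Ne^{-\rho(\sqrt{\log N}+C_0)}-C\sqrt N, \tag{14}$$
with $C$ independent of $\sigma$. ∎

The same estimates show how long a random-walk drift can last when the noise is small.

**Corollary 1.** *In the setting of Theorem 1, let $\sigma\to0$ and $\log N\sim\alpha\rho^2$ with $\alpha>0$. If $\alpha\le2$, then $D_N\le N^{1/2+o(1)}$. If $\alpha>4$, then $D_N\ge N^{1-1/\sqrt\alpha-o(1)}$, and $1-1/\sqrt\alpha>\frac12$.*

**Proof.** Taking $\tau=\rho$ in (10) gives $D_N\le C(Ne^{-\rho^2}+\sqrt Ne^{w\rho})$. The second claim follows from (14). ∎

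*Remark 1.* The expectation in Step 2 may be replaced by the real part of an average of $k$ independent draws. Indeed, the computation in Lemma 2, with $2\tau$ in place of $\tau$, bounds the mean square error of one draw by $Ce^{2w\tau+2\tau^2-2\rho\tau}\le Cku_k^2$.

### 3.2 Bounded Constraint Matrices

From now on, $S<\infty$. Put $L_N=\log N/\log\log N$, and write $|\xi|$ for the maximum norm. The next lemma uses the classical cutoff functions of [11, §§1.3–1.4].

**Lemma 4.** *Let $X$ be real analytic near a compact set $\Theta\subset\mathbb R^d$.*

*(a) For every large integer $K$, there is a map $F_K$ with $\|F_K-X\|\le Ce^{-K}$ on $\Theta$, such that $\hat F_K$ is bounded by $C$ and vanishes for $|\xi|>CK$.*

*(b) Let $K_j$ be positive integers with $\sum_j2^{-j}K_j<\infty$. There is a continuous, compactly supported map $F$, equal to $X$ on $\Theta$, such that $\|\hat F(\xi)\|\le Ce^{-K_j}$ whenever $j$ is large and $|\xi|\ge2^j$.*

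**Proof.** Choose $\delta\in(0,1]$ such that $X$ is analytic near the closed $2\delta$-neighborhood of $\Theta$ in the maximum norm. On this neighborhood, $\|\partial_l^jX\|\le C^{j+1}j!$.

Let $\mu_{\epsilon,K}$ be the $K$-fold convolution of the uniform law on $[-\epsilon/K,\epsilon/K]^d$. Take a probability measure supported in $[-\delta,\delta]^d$ that has $\mu_{\epsilon,K}$ as a convolution factor. Convolve it with the indicator of the closed $\delta$-neighborhood of $\Theta$, and call the result $\chi$. Then $\chi=1$ on $\Theta$, and $|\partial_l^j\chi|\le(K/\epsilon)^j$ for $j\le K$. Leibniz's rule and $K$ integrations by parts give
$$\|\widehat{\chi X}(\xi)\|\le C\min\Big\{1,\Big(\frac{C'K}{\epsilon|\xi|}\Big)^K\Big\}.$$

For (a), use $\mu_{\delta,2K}$ and discard the frequencies with $|\xi|>2eC'K/\delta$. The error is at most $CK^de^{-2K}$.

For (b), put $\epsilon_j=eC'2^{-j}K_j$, and choose $j_0$ with $\sum_{j\ge j_0}\epsilon_j\le\delta$. Use the convolution of all $\mu_{\epsilon_j,K_j}$ with $j\ge j_0$. ∎

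We also need a standard moment-matching estimate [4, 20].

**Lemma 5.** *Let the noise be $N(0,\sigma^2)$, and fix $\epsilon>0$. Suppose that $\mathbb E[hP(\theta)]=0$ for all polynomials $P$ of degree at most $K$, where $K\ge(1+\epsilon)L_N$. Then (11) holds for all large $N$.*

**Proof.** Translate so that $\mathbb E\theta=0$. Then $\|\theta\|\le M$, where $M$ is the diameter of $\Theta$. Let $Q_\theta(y)=\exp(\theta^Ty/\sigma^2-\|\theta\|^2/2\sigma^2)$. Jensen's inequality gives $\mathbb EQ_\theta(y)\ge e^{-M^2/2\sigma^2}$. If $(\theta',h')$ is an independent copy of $(\theta,h)$, then
$$\eta^2=\int\frac{(\mathbb E[hQ_\theta])^2}{\mathbb EQ_\theta}\,dN(0,\sigma^2I)\le C\,\mathbb E\big[hh'e^{\theta^T\theta'/\sigma^2}\big]\le C\sum_{j>K}\frac{(M/\sigma)^{2j}}{j!}\le N^{-1-\epsilon+o(1)}.\qquad∎$$

Let $\varphi$ be uniform on $[0,2\pi]$. For $0<\alpha<\beta$, put $t_{\alpha,\beta}=\alpha^2\cos^2\varphi+\beta^2\sin^2\varphi$. The function $\alpha\beta/t_{\alpha,\beta}$ is a Poisson kernel in the variable $2\varphi$, so
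$$\mathbb E\frac{\cos2j\varphi}{t_{\alpha,\beta}}=\frac1{\alpha\beta}\Big(\frac{\beta-\alpha}{\beta+\alpha}\Big)^j,\qquad j=0,1,2,\dots \tag{15}$$

**Theorem 2.** *Let $S<\infty$, let the noise be $N(0,\sigma^2)$, and put*
$$\gamma(\kappa)=\frac12\log\frac{S\sqrt\kappa+s}{S\sqrt\kappa-s}.$$

*(i) For the quadratic (3), $D_N=N\exp\big(-(\gamma(\kappa)+o(1))L_N\big)$.*

*(ii) For every objective, $D_N\ge N\exp\big(-(\gamma(1)+o(1))L_N\big)$.*

*(iii) For every real analytic, strongly convex objective, $D_N\le N\exp(-cL_N)$ for large $N$.*

**Proof.** *Upper bounds.* Suppose that polynomial maps $P_K$ of degree at most $K$ satisfy
$$\sup_\Theta\|P_K-x^*\|\le Ce^{-\gamma K},\qquad \|P_K(z)\|\le C^K(1+\|z\|)^K\quad(z\in\mathbb C^d). \tag{16}$$
By (5), $\operatorname{Re}P_K(Y+i\sigma Z')$ has bias at most $Ce^{-\gamma K}$. Its second moment is at most $(CK)^K$. With $K=\lfloor(1-\epsilon)L_N\rfloor$, we get
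$$D_N\le CNe^{-\gamma K}+N^{1-\epsilon/2+o(1)}.$$
Since $\epsilon$ is arbitrary, $D_N\le N\exp(-(\gamma-o(1))L_N)$.

For (iii), take the Taylor polynomial of degree $C''K$ of the map $F_K$ in Lemma 4(a), with $C''$ large. Expanding $e^{i\xi^T\theta}$ shows that (16) holds with some $\gamma>0$.

For (i), put $q=(S-a)/(S+a)=e^{-2\gamma(\kappa)}$. Let $r_j$ be the Chebyshev polynomial of degree $j$ for $[a^2,S^2]$, normalized by $r_j(0)=1$. Then $|r_j|\le2q^j$ on this interval, and the coefficients of $r_j$ are at most $C^j$ in modulus. With $\pi_j(t)=(1-r_j(t))/t$, define
$$P_{2j}(A,b)=x_c+\pi_j(H^{-1}A^TA)\,H^{-1}A^T(b-Ax_c).$$
On $\Theta$ we have $P_{2j}-x^*=r_j(H^{-1}A^TA)(x_c-x^*)$, and $x_c-x^*$ lies in the range of $H^{-1}A^T$. Hence (16) holds with $\gamma=\gamma(\kappa)$.

*Lower bounds.* Let $j=\lceil(1+\epsilon)L_N/2\rceil$. For (i), take in (12)
$$g=s\cos\varphi\,v_n+S\sin\varphi\,v_1,\qquad h_0=\cos(2j+1)\varphi.$$
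Then $h$ annihilates all polynomials in $\theta$ of degree at most $2j$. By (13) and (15),
$$\mathbb E[h\ell]=Ra^2\,\mathbb E\frac{\cos\varphi\cos(2j+1)\varphi}{t_{a,S}}=\frac{Ra}{S+a}\,q^j.$$
Lemmas 3 and 5 give $D_N\ge cNq^j-C\sqrt N$. Letting $\epsilon\to0$ proves (i).

For (ii), take $g=ue_1$, where $u=\pm t_{s,S}^{1/2}$ has an independent uniform sign. Feasibility alone forces $\ell=x_1^*=\varepsilon Rs/u$. Let $h_0=(s/u)\cos2j\varphi$. It annihilates the even powers of $u$ by symmetry, and the odd powers below $2j$ by trigonometric orthogonality. By (15), $\mathbb E[h\ell]=(Rs/S)e^{-2j\gamma(1)}$. We conclude as before. ∎

The number $q$ is the classical convergence factor of conjugate gradients for a spectrum in $[a^2,S^2]$. So the least possible drift per step is, on the logarithmic scale, the worst-case error after $L_N/2$ such iterations. On the same scale, no objective is easier than $\|x\|^2$.

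### 3.3 General Noise Laws

Put $\omega(t)=-\log|\hat\nu(t)|\in[0,\infty]$. We call the noise *regular* if

- it has a positive unimodal density $p$,
- it has a finite moment of some positive order, and
- $\omega$ is nondecreasing on $[0,\infty)$.

The Gaussian, Laplace, logistic, Student and symmetric stable laws are regular.

In the next two lemmas, the noise is regular and the objective is arbitrary, with $D_N<\infty$. We use the notation
$$s'=\tfrac12(s+S),\qquad I=[-s',s'],\qquad J=[s,s'],\qquad V=1+D_N/\sqrt N.$$
A small drift forces $1/u$ to be close on $J$ to a function that remains very smooth across the pole $u=0$. The duality step in the proof follows [16].

**Lemma 6.** *There is a function $F$ on $I$ with*
$$\|F\|_{L^2(I)}\le CV,\qquad \|uF(u)-1\|_{L^1(J)}\le CV/\sqrt N, \tag{17}$$
*and with the following property. Let $\beta,t\ge1$ satisfy $\omega(t)\ge2\beta$, and let $M\ge2$. For each $K\ge1$, some polynomial $P$ of degree at most $K$ satisfies*
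$$\|F-P\|_{L^1(I)}\le CV\big(e^{-c\beta}+M^{-K}e^{\beta+CMt}\big). \tag{18}$$

**Proof.** In (12), take $g=ue_1$ with $u$ uniform on $U=\{s\le|u|\le S\}$, so that $x_1^*=\varepsilon Rs/u$. Only the entry $y=u+Z$ of $\tilde A$ depends on $u$. For a function $\psi$, write $\|\psi\|^2=\mathbb E\psi(y)^2$ and $F_\psi(u)=\mathbb E_Z\psi(u+Z)$.

Put $\eta=1/(3\sqrt N)$, and consider
$$\mathbb E\big[h_0(u)\big(1/u-F_\psi(u)\big)\big]+\eta\|\psi\|.$$
This expression is convex and continuous in $\psi$. It is affine and weak-* continuous in $h_0$ on the weak-* compact unit ball of $L^\infty(U)$. Sion's minimax theorem [17] therefore gives
$$\inf_\psi\big\{\mathbb E|F_\psi-1/u|+\eta\|\psi\|\big\}=\sup\big\{\mathbb E[h_0/u]:\ |h_0|\le1,\ \|\mathbb E(h_0\mid y)\|\le\eta\big\}.$$
By Lemma 3, the right side is at most $CV/\sqrt N$. Choose a nearly optimal $\psi$ and put $F=F_\psi$. Then $\|\psi\|\le CV$, and the second bound in (17) holds.

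Next we claim that, for all $y$,
$$\int_Ip(y-u)\,du\le C\int_Up(y-u)\,du.$$
For large $|y|$, the function $p(y-u)$ is monotone in $u\in[-S,S]$, and we compare $I$ with $[s',S]$ or $[-S,-s']$. For bounded $y$, the left side is at most $1$, and the right integral is continuous and positive. This proves the claim.

Let $\mu$ be the measure whose density is the left side. Then $\int\psi^2d\mu\le CV^2$, which gives the first bound in (17).

Define $\psi_1=\psi$ on the set where $|\psi|\le Ve^{\beta/2}$ and $|y|\le e^\beta$, and $\psi_1=0$ elsewhere. By Markov's inequality and the moment assumption, the discarded set has $\mu$-measure at most $Ce^{-c\beta}$. By the Cauchy–Schwarz inequality,
$$\|F-F_{\psi_1}\|_{L^1(I)}\le CVe^{-c\beta}.$$
Moreover, $\|\psi_1\|_{L^2(\mathbb R)}\le\sqrt2\,Ve^\beta$. By Plancherel's theorem, removing the frequencies outside $[-t,t]$ changes $F_{\psi_1}$ by at most $\sqrt2\,Ve^{\beta-\omega(t)}\le\sqrt2\,Ve^{-\beta}$ in $L^2(\mathbb R)$.

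The remaining function is entire and bounded by $CV\sqrt t\,e^{\beta+t|z|}$. Let $P$ be its Taylor polynomial of degree $K$. Cauchy's estimate on the circle $|z|=Ms'$ gives (18). ∎

We now carry the smallness in (17) from $J$ to the origin, using polynomials of decreasing degree. This technique comes from the theory of quasianalytic functions; see Beurling's theorem in [12, Ch. VII] and its treatment in [2].

**Lemma 7.** *There are constants $\Lambda>1$ and $c_1,C_1,j_*>0$ with the following property. Put*
$$t_j=\min\{t\ge\Lambda^j:\ \omega(t)\ge C_1\Lambda^j\}.$$
*Suppose that $j_*\le j_0<j_1$, that $\Lambda^{j_1}\le\frac12\log N$, and that*
$$c_1\sum_{j=j_0+1}^{j_1}\frac{\Lambda^j}{t_j}\ge s.$$
*Then $V\ge c\exp(\Lambda^{j_0}/3)$.*

**Proof.** Each $t_j$ is finite by the Riemann–Lebesgue lemma. Define
$$G(u)=\frac1{C_2V}\int_s^u\big(vF(v)-1\big)\,dv.$$
By (17), we can choose $C_2$ so that $|G|\le\frac12$ on $I$ and $|G|\le N^{-1/2}$ on $J$.

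Write $\beta_j=\Lambda^j$. Apply (18) with $\beta=C_1\beta_j/2$, $t=t_j$, $M=2$, and $K$ a large multiple of $t_j$, and then integrate. If $C_1$ and $j$ are large, we obtain a polynomial $Q$ with
$$\deg Q\le Ct_j,\qquad |G-Q|\le e^{-\beta_j}\ \text{ on }I.$$
In particular, $|Q|\le1$ on $I$. The constants here do not depend on $\Lambda$.

Suppose that $|G|\le e^{-\beta_j}$ on $[x,s']$ for some $x\in[0,s]$. Put $\delta=c_1\beta_j/t_j$, where $c_1\le(s'-s)/4$. Bernstein's inequality states that
$$|Q(z)|\le\big|\zeta+\sqrt{\zeta^2-1}\big|^{\deg Q},\qquad \zeta=z/s',$$
with the branch of modulus at least $1$. The disk $|z-x|\le2\delta$ stays a fixed distance from the endpoints of $I$. On this disk, therefore, $\log|Q|\le C\delta t_j=Cc_1\beta_j$.

On the segment $[x,x+\delta]$ we have $|Q|\le2e^{-\beta_j}$. In the disk slit along this segment, the harmonic measure of the segment at points of $[x-\delta,x)$ is at least an absolute constant $c_2\in(0,1)$. Choose $c_1$ so that also $Cc_1\le c_2/2$, and set $\Lambda=3/c_2$. The maximum principle gives, for large $j$,
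$$|G|\le2e^{-c_2\beta_j/2}+e^{-\beta_j}\le e^{-\beta_{j-1}}\quad\text{on }[x-\delta,s'].$$

Start from $x=s$ and $j=j_1$, and repeat this step until the interval contains $0$. By the assumption on the sum, we obtain $|G|\le e^{-\beta_{j_0}}$ on $[0,s']$.

On the other hand, (17) gives $|G(\epsilon)-G(0)|\ge(\epsilon-CV\epsilon^{3/2})/(C_2V)$. Taking $\epsilon$ to be a small multiple of $V^{-2}$ yields $\max_{[0,s']}|G|\ge cV^{-3}$. Comparing the two bounds proves the lemma. ∎

**Theorem 3.** *Let $S<\infty$, let the noise be regular, and let $f$ be real analytic and strongly convex. Then*
$$D_N=O(\sqrt N)\quad\Longleftrightarrow\quad\int_1^\infty\frac{\omega(t)}{t^2}\,dt<\infty. \tag{19}$$
*If the integral diverges, then $D_N/\sqrt N\to\infty$. Furthermore:*

*(i) If $\omega(t)/t\to0$, then $D_N\le N^{1/2+o(1)}$.*

*(ii) If $\omega(t)/t$ stays between two positive constants for large $t$, then $N^{1/2+c}\le D_N\le N^{1-c}$ for large $N$.*

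*(iii) If $\omega(t)/t\to\infty$, then $D_N=N^{1-o(1)}$.*

*All the lower bounds hold for every objective.*

**Proof.** *Upper bounds.* Suppose that the integral converges, and put $K_j=\lceil d\,\omega(2^{j+1})\rceil+dj$. Since $\omega$ is monotone, $\sum_j2^{-j}K_j<\infty$. Insert the map $F$ of Lemma 4(b) into (6). For large $j$, the shell $2^j\le|\xi|<2^{j+1}$ contributes at most $C2^{dj}e^{-dj}$. So $\psi$ is bounded and unbiased on $\Theta$, and $\sum_k\psi(Y_k)$ has error $O(\sqrt N)$.

Using Lemma 4(a) in (6) instead gives
$$D_N\le CNe^{-K}+C\sqrt N\,K^de^{d\,\omega(CK)}.$$
For (i), take $K=\lceil\log N\rceil$. For (ii), take $K=\lceil\epsilon\log N\rceil$ with $\epsilon$ small. For (iii), $D_N\le CN$ because $x^*$ is bounded.

*Lower bounds.* Suppose that $\sum_j\Lambda^j/t_j<\infty$. For large $j$ we then have $t_j>\Lambda^j$, so $\omega<C_1\Lambda^j$ on $[0,t_j)$. Hence
$$\int_{t_{j-1}}^{t_j}\frac{\omega(t)}{t^2}\,dt\le\frac{C_1\Lambda^j}{t_{j-1}},$$
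and the integral in (19) converges.

Consequently, if the integral diverges, so does the series. Lemma 7 then applies to every fixed $j_0\ge j_*$ once $N$ is large. Thus $V\to\infty$, which completes the proof of (19).

In case (ii), the ratios $\Lambda^j/t_j$ are bounded below. Take the largest admissible $j_1$, and $j_0=j_1-O(1)$. Lemma 7 gives $V\ge N^c$ for large $N$.

In case (iii), let $\beta$ be a large multiple of $\log N$, and choose $t=o(\beta)$ with $t\ge1$ and $\omega(t)\ge2\beta$. Put $M=\beta/t\to\infty$ and $K=\lceil C'\beta/\log M\rceil=o(\log N)$, with $C'$ large. By (17) and (18),
$$\|uP(u)-1\|_{L^1(J)}\le CV/\sqrt N.$$
Expansion in the Legendre polynomials of $J$ shows that $|Q(0)|\le C^{1+\deg Q}\|Q\|_{L^1(J)}$ for every polynomial $Q$. The polynomial $uP(u)-1$ equals $-1$ at the origin. Hence $V\ge C^{-K-3}\sqrt N=N^{1/2-o(1)}$. ∎

For symmetric stable noise, $\omega(t)=(\sigma t)^\alpha$. The drift is therefore $O(\sqrt N)$ for $\alpha<1$, lies between two intermediate powers of $N$ for $\alpha=1$, and is $N^{1-o(1)}$ for $\alpha>1$. The rate is decided by the smoothness of the noise density, and the heavier-tailed stable laws have the smaller drift.

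*Remark 2.* Suppose that the integral in (19) diverges. Then every rule with bounded variance on $\Theta$ is biased at some $\theta$. Using the same rule at every sampling time therefore gives a linear worst-case drift. This is why the stopping time in Algorithm 1 grows with $k$.

## 4 The Visual-Inertial Navigation Localization Problem

In the model of [15], only some entries of the constraint matrix are noisy, and the objective is not convex. We check that the same phenomena occur there.

Let $\Delta\in\mathbb R^2$ be the displacement between two frames. For $l=1,\dots,5$, let $p_l,p_l'\in\mathbb R^2$ be the two images of the $l$-th landmark, and let $r_l>0$ be its depth. Let $f_c$ be the focal length and $L$ the distance flown. In level flight, eliminating the landmark coordinates gives
$$\min\ (\|\Delta\|-L)^2\quad\text{subject to}\quad f_c\Delta=r_l(p_l'-p_l),\quad l=1,\dots,5.$$
For exact data, the solution with positive depths is
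$$\Delta=L\,\frac{p_1'-p_1}{\|p_1'-p_1\|}. \tag{20}$$

Fix $L>0$, $0<r_-<r_+$ and $0<\alpha_0<\pi/2$. At each step, we allow any displacement of length $L$ whose angle with the first axis is at most $\alpha_0$. We also allow any depths in $[r_-,r_+]$ and any points $p_l$ in a fixed closed disk. The landmarks are new at each step, and all measurement errors are independent. Let $D_N^{\rm nav}$ be the minimax error of the final position, defined as in (2).

**Theorem 4.** *(i) Suppose that the image coordinates have $N(0,\sigma^2)$ errors, and that the distance and altitude are known exactly. Then, for large $N$,*
$$N\exp\Big(-\Big(\log\frac{\sqrt{r_+}+\sqrt{r_-}}{\sqrt{r_+}-\sqrt{r_-}}+o(1)\Big)L_N\Big)\le D_N^{\rm nav}\le N\exp(-cL_N).$$

*(ii) Suppose instead that the line-of-sight angles and the distance have uniform errors, as in the simulations of [15]. Then $D_N^{\rm nav}=O(\sqrt N)$.*

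**Proof.** The map (20) is real analytic near the compact set of exact data. This holds both in image coordinates and in the angles, whose tangents are the image coordinates divided by $f_c$. The proof of Theorem 2(iii) gives the upper bound in (i). Formula (7), with the appropriate half-width in each coordinate, gives (ii).

For the lower bound, note that the proofs of Lemmas 3 and 5 apply to any bounded set of data. Fix the points $p_l$. Put $\alpha=r_+^{-1/2}$, $\beta=r_-^{-1/2}$ and $t=t_{\alpha,\beta}$. Give all landmarks the depth $1/t$, and set
$$\Delta=L(\cos\alpha_0,\ \varepsilon\sin\alpha_0),\qquad h=\varepsilon\,\frac{\alpha^2\cos2j\varphi}{t}.$$
The image coordinates are affine in $t$ and $\varepsilon t$. For a polynomial of degree at most $j$ in these coordinates, the part that is odd in $\varepsilon$ has the form $\varepsilon tP(t)$ with $\deg P<j$. So $h$ annihilates every such polynomial. By (15),
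$$\mathbb E[h\Delta_2]=L\sin\alpha_0\,\frac\alpha\beta\Big(\frac{\beta-\alpha}{\beta+\alpha}\Big)^j.$$
Take $j=\lceil(1+\epsilon)L_N\rceil$, apply Lemmas 3 and 5, and let $\epsilon\to0$. ∎

Thus Gaussian image noise forces a nearly linear worst-case drift, however small the permitted changes of heading and depth may be.

## 5 Conclusion and Future Work

We determined how the errors of noisy linearly constrained problems must accumulate. Under Gaussian noise, no method achieves a random-walk drift, whatever the objective. For quadratic objectives with $S=\infty$, a stopped continuation method with imaginary noise is optimal up to a constant factor. For bounded data, regular noise and analytic strongly convex objectives, condition (19) decides whether a random-walk drift is possible.

These are worst-case results for fixed dimensions and a known noise law. Their constants can be large, and we have not tested the methods numerically. Three questions remain open: the exact threshold between $2$ and $4$ in Corollary 1, the exact exponent in Theorem 3(ii), and the drift when the noise law must also be estimated.
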